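\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The price of robustness in ordering corrupted shotgun reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shotgun sequencing technologies make systematic errors, which differ from one technology to the next. Ganguly, Mossel, and R\'acz showed that at small error rates a single assembly algorithm copes with every error profile. We ask whether such robustness has a price: are there error rates at which every technology has a working algorithm, but no algorithm works for every technology?

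We show that there are. The sequence is uniformly random, with $n$ letters from an alphabet of size $q$. A technology is an arbitrary channel that acts on each read separately and changes at most an $\eps$ fraction of it. The goal is to order the reads, up to reversal and up to a constant number of read lengths, given enough reads of length between a large multiple of $\ln n$ and $n^{o(1)}$. For substitution errors we find both thresholds exactly. One algorithm can handle all technologies up to $\eps=\frac13(1-\frac1q)$, while algorithms that know the technology can do so up to $\eps=\frac12-\frac1{2q}\sum_{a=1}^q(\sqrt a-\sqrt{a-1})^2$. For DNA these rates are $25\%$ and about $33.2\%$. Above the respective threshold, the technology can be chosen so that ordering is impossible and the reads are asymptotically useless for estimating the sequence in edit distance. When insertions and deletions are allowed we prove bounds on the two thresholds, which show that they tend to $1/3$ and $1/2$ as $q\to\infty$.
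\end{abstract}

\section{Introduction}

A DNA sequencer does not return a genome. It returns many fragments, called reads, which come from unknown locations and contain errors. An assembler must first work out the order in which the reads occur, a task known as layout. Sequencing errors are often systematic: they depend on the content of the read, in a way that is particular to the machine. The designer of an assembler can therefore either model the errors of one machine, or aim for a method that needs no such model.

The information-theoretic study of assembly has considered both approaches. Motahari, Bresler, and Tse~\cite{MBT} determined the read length and coverage needed to assemble a random sequence from error-free reads. Independent noise on each letter was treated in~\cite{MRTM,LKT}, and adversarial erasures in~\cite{SCT}. Ganguly, Mossel, and R\'acz~\cite{GMR} asked for \emph{robust} algorithms, which use only a bound $\eps$ on the error rate of each read. They gave one that approximately reconstructs a random sequence when $\eps$ is small.

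In this paper we ask what is lost by insisting on robustness. \emph{Does knowing the technology raise the error rate that can be tolerated?} To pose the question we model a technology as an arbitrary channel that sees one read at a time. We then compare a single algorithm that must work for all channels of error rate $\eps$ with algorithms that are tailored to the channel. In both cases the channel is the worst possible one; only the order of the quantifiers differs.

Our main contribution is to determine both thresholds for approximate layout of a random sequence under substitution errors, when the reads are long and numerous enough. The thresholds differ for every alphabet. For DNA, at any error rate strictly between $25\%$ and $33.19\%$, each technology has a layout algorithm, but no algorithm serves them all. With insertions and deletions we obtain bounds that match as the alphabet grows, and that separate the two thresholds for large alphabets.

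\section{Problem setting}\label{sec:problem}

Fix $q\ge2$ and let $\Sigma=\{0,\dots,q-1\}$. We write $x[i,j]$ for the substring $x_i\cdots x_j$, and $\ed$ for the edit distance with unit-cost insertions, deletions, and substitutions. We treat two error models together. In the \emph{substitution model}, $d$ is the Hamming distance and corruption preserves length. In the \emph{edit model}, $d=\ed$. The data are generated as follows.
\begin{itemize}
\item The sequence $X$ is uniform in $\Sigma^n$. Its substrings of length $L$ are called \emph{windows}.
\item The starting points $T_1,\dots,T_N$ are uniform in $\{1,\dots,n-L+1\}$, independent of each other and of $X$. The true reads are $R_i=X[T_i,T_i+L-1]$.
\item An \emph{$\eps$-technology} is a channel $W$ that maps each $x\in\Sigma^L$ to a random string $y$ with $d(x,y)\le\eps L$. Each $R_i$ is passed through $W$ independently, and we observe the outputs $\wt R_1,\dots,\wt R_N$.
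\end{itemize}
This is the model of~\cite{GMR}, except that the corruption of a read may depend only on that read. We let $n\to\infty$ with $q$ and $\eps$ fixed, and \emph{we assume throughout that $\ln n\le L\le n^{o(1)}$}. The technology may depend on $n$. Algorithms know $n$, $L$, and $\eps$, and may be randomized. We abbreviate ``with probability $1-o(1)$'' to whp.

Two constants describe distances between random strings. For independent uniform $U_m,U'_m\in\Sigma^m$, let
\[
c_d=\lim_{m\to\infty}\frac1m\,\E\, d(U_m,U'_m),\qquad
r_d=\lim_{m\to\infty}\frac1m\min_y\E\, d(U_m,y).
\]
By subadditivity both limits exist and equal the corresponding infima. Clearly $r_d\le c_d\le1-1/q$, with equality throughout for the Hamming distance. The constant $c_\ed$ is called $c_{\mathrm{ind}}$ in~\cite{GMR}, and $r_\ed$ is the error per letter of the best estimate of $X$ that ignores the data.

Our notion of success is approximate layout. A \emph{$C$-layout} is a linear order on $\{1,\dots,N\}$ such that either it or its reverse has the following property: $i$ precedes $j$ whenever $T_j-T_i\ge CL$.

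Our notion of failure is much stronger than the absence of a layout. Let $W$ be a technology, possibly drawn at random, independently of $X$ and the $T_i$. We say that $W$ \emph{scrambles} if the following hold for all algorithms, which may depend on the distribution of $W$.
\begin{itemize}
\item For each fixed $h$, any guess of the order of $T_1,\dots,T_h$ is correct with probability at most $1/h!+o(1)$.
\item For each fixed $\gamma>0$, any estimate $\wh X$ satisfies $\ed(X,\wh X)\ge(r_\ed-\gamma)n$ whp.
\end{itemize}
The first property implies that any algorithm finds a $C$-layout with probability at most $2/h!+o(1)$ for every $h$, and hence with probability $o(1)$.

\section{Results}\label{sec:results}

We begin with the result that prompts our question.

\begin{theorem}[Robust reconstruction at small error rates~\cite{GMR}]\label{thm:GMR}
Let $C>3$ and $\delta>0$, and let $\eps$ be small enough in terms of $C$ and $q$. If $L$ is a large enough constant multiple of $\ln n$, and $N$ is a large enough multiple of $(n/L)\ln n$, then one algorithm achieves $\ed(X,\wh X)\le C\eps n$ with probability at least $1-\delta$ for large $n$, under any corruption with $\ed(R_i,\wt R_i)\le\eps L$ for all $i$.
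\end{theorem}

We are interested in the opposite end of the range of $\eps$. There a guarantee of the form $C\eps n$ can be met by ignoring the data, which is why we take layout as the goal. Our positive results assume that
\begin{equation}\label{eq:ample}
L\ge C\ln n\qquad\text{and}\qquad C\,\frac nL\ln n\le N\le n^2,
\end{equation}
so a constant multiple of the number of reads needed to cover $X$ is enough. Our negative results hold for any number of reads. The constants $C$ below depend only on $q$ and $\eps$.

\begin{theorem}[Robust algorithms]\label{thm:robust}
The following hold in both error models.
\begin{enumerate}[(a)]
\item If $\eps<r_d/3$, then there are a constant $C$ and a polynomial-time algorithm that, under~\eqref{eq:ample}, outputs a $C$-layout whp, uniformly over all $\eps$-technologies.
\item If $\eps>c_d/3$, then there is a constant $C$ such that for $L\ge C\ln n$ some random $\eps$-technology scrambles.
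\end{enumerate}
\end{theorem}

By averaging, part (b) gives for every algorithm a fixed $\eps$-technology on which it fails whp. Knowing the technology changes the threshold. Define
\[
s_q=\frac12-\frac1{2q}\sum_{a=1}^q\left(\sqrt a-\sqrt{a-1}\right)^2 .
\]

\begin{theorem}[Tailored algorithms]\label{thm:tailored}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose that $\eps<s_q$ in the substitution model, or that $\eps<\frac12-\frac2{\log_2q}$ in the edit model. Then there is a constant $C$ such that, under~\eqref{eq:ample}, an algorithm that is given $W$ outputs a $C$-layout whp, uniformly over all $\eps$-technologies $W$.
\item If $\eps>s_q$, then in both models some fixed deterministic $\eps$-technology scrambles, even though it is known to the algorithm.
\end{enumerate}
\end{theorem}

Let $\eps_\rob$ and $\eps_\tail$ be the suprema of the error rates at which the conclusions of Theorems~\ref{thm:robust}(a) and~\ref{thm:tailored}(a) hold, with no restriction on running time.

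\begin{corollary}[The price of robustness]
In the substitution model, for every $q\ge2$,
\[
\eps_\rob=\frac13\left(1-\frac1q\right)<s_q=\eps_\tail .
\]
For $q=4$ these values are $1/4$ and $0.3319\ldots$. In the edit model, $\eps_\rob\to1/3$ and $\eps_\tail\to1/2$ as $q\to\infty$; moreover $\eps_\rob<\eps_\tail$ for $q\ge2^{12}$, and $0.114<\eps_\rob<0.189$ for $q=4$.
\end{corollary}

\begin{proof}
Each term with $a\ge2$ in the definition of $s_q$ is at most $(\sqrt2-1)^2$, so $(\sqrt2-1)(1-1/q)\le s_q<1/2$. The rest follows from the two theorems, Lemma~\ref{lem:blind} below, and Rosenfeld's bound $c_\ed\le0.56578$ for $q=4$~\cite{Ros}.
\end{proof}

The factor $1/3$ has a simple explanation. Corrupted reads from the same place are within about $2\eps L$ of each other. Reads from distant places are at distance at least about $(r_d-\eps)L$, because a technology cannot move a read towards a string that it does not see. These bounds meet at $\eps=r_d/3$. To show that no subtler statistic does better for substitutions, we let the technology overwrite a third of a read with a secret string. Three distant places use the same secrets, in a cyclic pattern that makes secrets and true overlaps interchangeable.

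The closest earlier results are Theorem~\ref{thm:GMR} and those of~\cite{MRTM,SCT}. In~\cite{MRTM} the noise is known and independent across letters, and below an explicit noise level the exact layout is recovered. In~\cite{SCT} the errors are adversarial, but are limited for each base of the sequence as well as for each read. These papers do not compare known with unknown error mechanisms. Our negative results apply a fortiori to the adversary of~\cite{GMR}. Our positive results reach much higher error rates than Theorem~\ref{thm:GMR}, but they do not imply it: the corruption is local to a read, and the output is a layout rather than an estimate of all of $X$.

We also use several ideas from elsewhere. The value $s_2=(\sqrt2-1)/2$ is the minimum breakdown distortion for multiple descriptions of a binary source; see Witsenhausen~\cite{Wit80} and Berger and Zhang~\cite{BZ}. Theorem~\ref{thm:tailored} connects assembly to that problem, and its proof adapts the random codes of El Gamal and Cover~\cite{EC} and Ahlswede's wringing argument~\cite{Ahl}. Making signal and interference interchangeable is the idea behind symmetrizable channels~\cite{CN}. The rearrangement that our technologies conceal is Ukkonen's transposition~\cite{Ukk}.

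\section{Layout algorithms and their analysis}\label{sec:algo}

We state some facts about random strings in Section~\ref{sec:strings}, describe the algorithms in Section~\ref{sec:description}, and prove part (a) of both theorems in Section~\ref{sec:analysis}.

\subsection{Results on distances between random strings}\label{sec:strings}

We use McDiarmid's inequality~\cite{McD}: if a function of $m$ independent variables changes by at most $1$ when one variable changes, then each of its tails at distance $t$ from the mean has probability at most $e^{-2t^2/m}$. Since $r_d$ is an infimum, for every fixed string $y$ and every $\gamma>0$ we get
\begin{equation}\label{eq:conc}
\P\left(d(U_m,y)\le(r_d-\gamma)m\right)\le e^{-2\gamma^2m}.
\end{equation}
The next three lemmas are proved in Appendix~\ref{sec:proofs}. The first is a counting bound of the kind used in~\cite{GMR,BS}.

\begin{lemma}\label{lem:blind}
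We have $r_\ed\ge1-\log_q4$. For $q=4$ we have $r_\ed>0.344$.
\end{lemma}

The second identifies $s_q$ as the least average error of two independent guesses of a uniform letter. It is a team guessing problem in the sense of~\cite{Wit81}, and we do not claim it as new.

\begin{lemma}\label{lem:letter}
Let $U,Y,Y'$ be random letters, with $U$ uniform and $Y$ independent of $Y'$. Then
\[
\P(U\ne Y)+\P(U\ne Y')\ge2s_q .
\]
If $Y,Y'$ are i.i.d.\ with $\P(Y<a)=\sqrt{a/q}$ for $a=0,\dots,q$, then $U=\max(Y,Y')$ is uniform and both probabilities equal $s_q$.
\end{lemma}

The third says that two corruptions of nearly the same window share a linear amount of information, even when the window is only roughly uniform. Entropy $H$ and mutual information $I$ are measured in nats.

\begin{lemma}\label{lem:info}
Let $\eps$ be as in Theorem~\ref{thm:tailored}(a). There are $\delta,\gamma\in(0,1/2)$ such that the following holds for all large $L$ and all $0\le h\le\delta L$. Let $U,Y,Y'$ be random strings, where $U\in\Sigma^{L+h}$ takes no value with probability more than $e^{\gamma L}q^{-(L+h)}$. If almost surely
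\[
d(U[1,L],Y)\le\eps L\qquad\text{and}\qquad d(U[h+1,h+L],Y')\le\eps L,
\]
then $I(Y;Y')>2\gamma L$.
\end{lemma}

\subsection{The layout algorithms}\label{sec:description}

Both algorithms build a graph on the reads and search it twice.
\begin{enumerate}
\item Join $i$ and $j$ if $(\wt R_i,\wt R_j)$ or $(\wt R_j,\wt R_i)$ passes an overlap test.
\item Find a read $v$ at maximal graph distance from read $1$.
\item Output the reads in order of graph distance from $v$, breaking ties arbitrarily.
\end{enumerate}

\emph{The robust test.} Let $\delta=(r_d-3\eps)/3$. In the edit model let $\Delta=\ed$. In the substitution model let $\Delta(y,y')$ be the least Hamming distance between $y$ and a cyclic shift of $y'$. A pair $(y,y')$ passes if $\Delta(y,y')\le2(\eps+\delta)L$.

\emph{The tailored test.} Take $\delta,\gamma$ from Lemma~\ref{lem:info}. Let $\nu$ be the law of one corrupted read, and let $\mu_h$ be the law of $(\wt R_1,\wt R_2)$ given $T_2-T_1=h$. These are determined by $W$. A pair $(y,y')$ passes if
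\begin{equation}\label{eq:test}
\mu_h(y,y')\ge e^{\gamma L}\nu(y)\nu(y')
\end{equation}
for some $0\le h\le\delta L$.

\subsection{Analysis of the algorithms}\label{sec:analysis}

It suffices for the test to accept large overlaps and to reject disjoint reads. Its behavior on other pairs does not matter.

\begin{lemma}\label{lem:bfs}
Suppose that consecutive starting points are at most $\delta L$ apart, that $i$ and $j$ are joined whenever $|T_i-T_j|\le\delta L$, and that they are not joined whenever $|T_i-T_j|\ge L$. Then the output is a $C$-layout for some $C=C(\delta)$.
\end{lemma}

\begin{proof}
The graph distance satisfies
\begin{equation}\label{eq:dist}
\frac{|T_i-T_j|}L\le\dist(i,j)\le\frac{2|T_i-T_j|}{\delta L}+1 .
\end{equation}
For the upper bound, move from $T_i$ to $T_j$ by the longest available steps of size at most $\delta L$; any two consecutive steps cover more than $\delta L$.

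Put $C_0=2/\delta+3$. If $T_u\le T_i\le T_j-C_0L$, then a shortest path from $u$ to $j$ contains a read $i'$ with $|T_{i'}-T_i|<L$. By~\eqref{eq:dist},
\begin{equation}\label{eq:mono}
\dist(u,i)\le\dist(u,i')+2/\delta+1<\dist(u,i')+C_0-1\le\dist(u,j).
\end{equation}
The mirror image of this statement holds as well.

By symmetry assume that $T_v\le T_1$. Since $v$ is farthest from read $1$, no read starts $C_0L$ or more to the left of $T_v$. Now let $T_j-T_i\ge CL$, where $C=C_0+2C_0/\delta+2$. If $T_i\ge T_v$, then $\dist(v,i)<\dist(v,j)$ by~\eqref{eq:mono}. Otherwise~\eqref{eq:dist} gives $\dist(v,i)\le2C_0/\delta+1<C-C_0\le\dist(v,j)$.
\end{proof}

Under~\eqref{eq:ample} with $C$ large, the first hypothesis holds whp, because a given interval of $\lfloor\delta L\rfloor$ possible starting points is missed with probability at most $n^{-2}$. For the other two hypotheses we condition on the starting points and show that each pair violates them with probability $e^{-\Omega(L)}$, uniformly in $W$. A union bound over at most $n^4$ pairs then finishes the proof.

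\begin{proof}[Proof of Theorem~\ref{thm:robust}(a)]
The function $\Delta$ is a pseudometric with $\Delta\le d$ and $\Delta(R_i,R_j)\le2|T_i-T_j|$. So pairs with $|T_i-T_j|\le\delta L$ always pass. If $|T_i-T_j|\ge L$, then $R_i$ is uniform and independent of $\wt R_j$. Passing would imply
\[
\Delta(R_i,\wt R_j)\le(3\eps+2\delta)L=(r_d-\delta)L,
\]
which by~\eqref{eq:conc} has probability at most $Le^{-2\delta^2L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tailored}(a)]
If $|T_i-T_j|\ge L$, then $(\wt R_i,\wt R_j)$ has law $\nu\times\nu$. Under this law~\eqref{eq:test} has probability at most $e^{-\gamma L}$ for each $h$.

Now let $T_j-T_i=h\in[0,\delta L]$, and suppose that~\eqref{eq:test} fails for this $h$ with probability more than $e^{-\gamma L}$. Condition on its failure. Then $U=X[T_i,T_j+L-1]$, $Y=\wt R_i$, and $Y'=\wt R_j$ satisfy the hypotheses of Lemma~\ref{lem:info}. The conditional law of $(Y,Y')$ is at most $e^{2\gamma L}(\nu\times\nu)$ pointwise. Mutual information is at most the relative entropy with respect to any product law, so $I(Y;Y')\le2\gamma L$. This contradicts the lemma.
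\end{proof}

\section{Scrambling technologies and their analysis}\label{sec:attack}

We first show that a technology scrambles if it can conceal one exchange of two long adjacent pieces of $X$. We then describe a format common to our two technologies, and construct each in turn.

\subsection{Switching}

Fix an integer $K\ge2$ and cut $X$ into $K$ \emph{segments} of length $n/K$; we ignore rounding, which affects $O(K)$ letters. For a permutation $\pi$ of $\{1,\dots,K\}$, let $\pi X$ be the string with segment $i$ moved to place $\pi(i)$. The following lemma is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:perm}
For every $\gamma>0$ there are numbers $\zeta_K\to0$ such that for each fixed $K$ the following holds whp. For every string $y$, the fraction of permutations $\pi$ with $\ed(y,\pi X)\le(r_\ed-2\gamma)n$ is at most $\zeta_K$.
\end{lemma}

A \emph{switching scheme} consists of a finite set $\mathcal Z$ of keys, a map $\phi_z:\Sigma^L\to\Sigma^L$ for each key $z$, a nonempty set $\mathcal S\subseteq(\Sigma^{L+1})^3$, and an involution $(\sigma,z)\mapsto(\sigma',z')$ of $\mathcal S\times\mathcal Z$.

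Fix $1\le j<K$ and let $w=n^{0.9}$. Let $\mathcal P$ be the set of integer triples $p=(p_1,p_2,p_3)$ with
\[
p_1-(j-1)\frac nK\in[w,2w],\qquad p_2-p_1,\ p_3-p_2\in\left[\frac nK-3w,\ \frac nK-2w\right].
\]
Each $p\in\mathcal P$ gives a decomposition
\[
X=V_0\,\sigma_1\,V_1\,\sigma_2\,V_2\,\sigma_3\,V_3,\qquad\sigma_i=X[p_i,p_i+L].
\]
Let $E_p$ be the event that $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in\mathcal S$, and let $\Lambda$ be the number of $p$ for which $E_p$ occurs. On the set $\Omega=\{(p,X,z):E_p\text{ occurs}\}$ define an involution $(p,X,z)\mapsto(p',X',z')$ by
\[
p'=(p_1,\ p_1+p_3-p_2,\ p_3),\qquad X'=V_0\,\sigma'_1\,V_2\,\sigma'_2\,V_1\,\sigma'_3\,V_3 .
\]
Let $\psi$ be the corresponding permutation of starting points. It adds $p_3-p_2$ on $(p_1,p_2]$, subtracts $p_2-p_1$ on $(p_2,p_3]$, and fixes all other points.

\begin{lemma}\label{lem:switch}
Suppose that the following hold for all fixed $K$ and $j$.
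\begin{enumerate}
\item[(S1)] For uniform $X$, we have $\Var\,\Lambda=o((\E\Lambda)^2)$.
\item[(S2)] For a uniform element of $\Omega$, whp $\phi_{z'}(X'[\psi(t),\psi(t)+L-1])=\phi_z(X[t,t+L-1])$ for all $t$.
\end{enumerate}
Then the map $\phi_z$ with a uniformly random key scrambles.
\end{lemma}

\begin{proof}
Fix $\gamma$, $h$, $K$, and an algorithm that outputs $\wh X$ and a guess of the order of $T_1,\dots,T_h$. Let $\beta(t)$ be the index of the segment containing $t$. For each permutation $\pi$, let
\[
\Phi(\pi)=\E\left(r_\ed-2\gamma-\tfrac1n\ed(\wh X,\pi X)\right)_+,
\]
and let $\Psi(\pi)$ be the probability that the numbers $\pi(\beta(T_i))$, $i\le h$, strictly increase along the guessed order. Averaged over $\pi$, we have $\Phi\le\zeta_K+o(1)$ by Lemma~\ref{lem:perm}, and $\Psi\le1/h!$.

Let $\theta$ be the transposition of $j$ and $j+1$. Draw $(p,X,z)$ uniformly from $\Omega$, draw the $T_i$ independently of it, and set $T'_i=\psi(T_i)$. The pair $(X,z)$ has density $\Lambda/\E\Lambda$ with respect to the uniform law. By (S1), the law of $(X,z,T)$ is therefore within $o(1)$ of that of the true model in total variation. Also $(X',z',T')$ has the same law as $(X,z,T)$, since the involution preserves the uniform law on $\Omega$ and $\psi$ is a bijection.

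By (S2), whp these two triples produce the same list of corrupted reads, and hence the same output if the algorithm uses the same randomness. Each segment of $X'$ is within edit distance $O(w)=o(n)$ of the corresponding segment of $\theta X$, and whp $\beta(T'_i)=\theta(\beta(T_i))$ for all $i\le h$. Consequently, for every $\pi$,
\[
\Phi(\pi)=\Phi(\pi\theta)+o(1),\qquad\Psi(\pi)=\Psi(\pi\theta)+o(1).
\]
Adjacent transpositions generate all permutations and $K$ is fixed, so $\Phi(\mathrm{id})\le\zeta_K+o(1)$ and $\Psi(\mathrm{id})\le1/h!+o(1)$. The guess is correct with probability at most $\Psi(\mathrm{id})+h^2/K+o(1)$, and $\P(\ed(X,\wh X)\le(r_\ed-3\gamma)n)\le\Phi(\mathrm{id})/\gamma$. Letting $K\to\infty$ completes the proof.
\end{proof}

\subsection{Markers and sites}\label{sec:markers}

A technology does not know where a read comes from, so it has to act on patterns inside the read. Let $k=\lceil2\log_qL\rceil$. Choose six \emph{markers} $A_a,B_a$ ($a\in\Z_3$), consisting of $1\,0^k\,1$ followed by six distinct binary strings of length three. A \emph{site} is a string $A_aSB_b$ of length $L+1$, and $S$ is its \emph{body}. The length is chosen so that a window meeting the body contains exactly one of the two markers of the site.

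Our maps $\phi_z$ are specified by length-preserving maps $F^z_a$ and $G^z_b$. On a window with exactly one occurrence of a marker we set
\[
\phi_z(u\,A_a\,v)=u\,A_a\,F^z_a(v),\qquad\phi_z(v\,B_b\,u)=G^z_b(v)\,B_b\,u .
\]
All other windows are unchanged. In defining $F^z_a(v)$ we regard $v$ as a proper prefix of the part of a site that follows $A_a$, so that each position of $v$ has a definite role. Likewise $G^z_b$ regards $v$ as a proper suffix of the part that precedes $B_b$.

The \emph{left face} of a site $A_aSB_b$ under the key $z$ consists of $a$ and the strings $F^z_a(v)$ for all proper prefixes $v$ of $SB_b$. Its \emph{right face} consists of $b$ and the strings $G^z_b(v)$ for all proper suffixes $v$ of $A_aS$.

\begin{lemma}\label{lem:faces}
Suppose that $\mathcal S$ consists of triples of sites, and that the following hold.
\begin{enumerate}[(i)]
\item For every $(\sigma,z)$, the left faces of $\sigma'_1,\sigma'_2,\sigma'_3$ under $z'$ are those of $\sigma_1,\sigma_3,\sigma_2$ under $z$, and their right faces are those of $\sigma_2,\sigma_1,\sigma_3$.
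\item For uniform $\sigma\in\mathcal S$ and each $i$, the body of $\sigma_i$, given its two markers, has density $O(1)$ with respect to the uniform law.
\item For a uniform element of $\Omega$, whp $\phi_z$ and $\phi_{z'}$ agree on all windows inside $V_0,\dots,V_3$.
\end{enumerate}
Then (S2) holds.
\end{lemma}

\begin{proof}
Call an occurrence of a marker in $X[p_i-L,p_i+2L]$ \emph{stray} if it is not one of the two markers of $\sigma_i$. The run $0^k$ of a stray marker is disjoint from the two strings $1\,0^k\,1$ in those markers, so at least $k-6$ of its letters lie in the body or outside the site. By (ii), a stray marker exists with probability $O(Lq^{-k})=o(1)$. The same holds for $X'$, because the involution preserves the uniform law on $\Omega$.

Suppose that there are no stray markers. Consider a window that meets a site. If it starts at or before the first letter of the site, then its image is determined by its offset, the preceding piece $V_l$, and the left face of the site. Otherwise its image is determined by its offset, the following piece, and the right face. By (i), each piece is adjacent to the same faces in $X'$ as in $X$. This handles the windows that meet a site, and (iii) handles the rest.
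\end{proof}

\subsection{A technology with a secret key}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(b)]
\emph{The maps.} Choose an integer $\ell$ with $\frac43\log_qn\le\ell<\frac43\log_qn+6$ such that the body of a site can be written as
\[
S=S_0\,S_1\,S_2\ \ x\,\tau\ \ S_3\,S_4\,S_5 ,
\]
where $x$ is one letter, the \emph{tag} $\tau$ has length $\ell$, and the six \emph{blocks} $S_i$ have a common length $m\le L/6$. This is possible when $C$ is large. The letter $x$ encodes a \emph{sign} $\eta$, equal to $+1$ if $x=0$ and to $-1$ otherwise. For $c\in\{0,1,2\}=\Z_3$, \emph{class} $c$ is the pair of blocks $(S_c,S_{c+3})$.

A key $z$ consists of a block $J\in\Sigma^m$ and, for every $\tau\in\Sigma^\ell$ and $c\in\Z_3$, a pair of blocks $z_{\tau,c}$. Define $F^z_a(v)$ and $G^z_b(v)$ by the following overwrites, each applied to the positions that are present in $v$.
\begin{itemize}
\item If $v$ contains all of $x\tau$, then $F^z_a$ overwrites class $a+\eta$ with $z_{\tau,a+\eta}$, and $G^z_b$ overwrites class $b-\eta$ with $z_{\tau,b-\eta}$.
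\item Otherwise $v$ meets at most one block of each class. Then $F^z_a$ overwrites each block outside class $a$ with $J$, and $G^z_b$ overwrites each block outside class $b$ with $J$.
\item In both cases, $x$ and all letters of $v$ outside the body are overwritten with $0$.
\end{itemize}

\emph{The error rate.} In any window, $\phi_z$ alters at most two blocks and at most $k+5$ other letters. In each altered block, a substring $u$ of $X$ of length at most $L/6$ is replaced by an equally long prefix or suffix $u'$ of a block of the key. There are $O(nLq^\ell)=O(n^3)$ ways to choose the locations of $u$ and $u'$. For each fixed choice, with $X$ and $z$ uniform, the two strings are independent and uniform, so $\E\,d(u,u')\le c_dL/6+o(L)$.

Let $\delta=(\eps-c_d/3)/3$. By McDiarmid's inequality, $d(u,u')$ exceeds its mean by $\delta L$ with probability at most $e^{-6\delta^2L}$. If $C\ge\delta^{-2}$, then whp this happens for no choice, and $\phi_z$ moves every window of $X$ by at most
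\[
c_dL/3+2\delta L+o(L)\le\eps L .
\]
Let $W_z$ apply $\phi_z$ when this moves the input by at most $\eps L$, and leave the input unchanged otherwise. Then $W_z$ is an $\eps$-technology for every $z$, and whp it produces the same data as $\phi_z$. So it suffices to verify (S1) and (S2) for $\phi_z$.

\emph{The involution.} Let $\mathcal S$ consist of the triples of sites that have a common tag $\tau$, a common letter $x\in\{0,1\}$ with sign $\eta$, and markers
\begin{equation}\label{eq:before}
(A_0,B_\eta),\qquad(A_\eta,B_{2\eta}),\qquad(A_{2\eta},B_0),
\end{equation}
in this order. In the site with markers $(A_a,B_b)$ we have $b=a+\eta$, and the remaining element of $\Z_3$ is $c=a-\eta=b+\eta$. Denote the contents of its classes $a,b,c$ by $P_a,Q_b,M_c$. Over the three sites, each of $a,b,c$ runs through $\Z_3$. An element of $\mathcal S$ is therefore the same thing as an arbitrary tuple
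\[
\left(\eta,\ \tau,\ (P_c,Q_c,M_c)_{c\in\Z_3}\right).
\]
The involution \emph{replaces $\eta$ by $-\eta$ and exchanges $M_c$ with $z_{\tau,c}$ for every $c$}. Everything else in the tuple and the key is kept.

\emph{Verification of (S2).} When $v$ contains all of $x\tau$, the faces display the following class contents, each in the class given by its last index:
\[
\text{left face at }A_a:\quad P_a,\ M_{a-\eta},\ z_{\tau,a+\eta};
\qquad\quad
\text{right face at }B_b:\quad Q_b,\ M_{b+\eta},\ z_{\tau,b-\eta}.
\]
The involution changes neither display. For shorter $v$ the blocks display only $P_a$ and $J$, or $Q_b$ and $J$. All other positions display $\tau$ or zeros. Thus the face attached to each of the six markers is unchanged. Since $-\eta=2\eta$ in $\Z_3$, the markers after the involution are
\[
(A_0,B_{2\eta}),\qquad(A_{2\eta},B_\eta),\qquad(A_\eta,B_0).
\]
Comparing with~\eqref{eq:before} gives condition (i) of Lemma~\ref{lem:faces}.

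Condition (ii) holds because, given the markers, all letters of a body other than $x$ are independent and uniform. For (iii), note that $\phi_z$ and $\phi_{z'}$ agree on every window that does not contain $\tau$. The pieces $V_l$ are uniform and independent of $\tau$, so one of them contains $\tau$ with probability at most $nq^{-\ell}\le n^{-1/3}$.

\emph{Verification of (S1).} We have $\P(E_p)=2q^{-6(k+5)-3-2\ell}=n^{-8/3-o(1)}$ and $|\mathcal P|\sim n^{2.7}$, so $\E\Lambda=n^{1/30-o(1)}$. For $p,\tilde p\in\mathcal P$, let $g$ be the number of indices $i$ with $|p_i-\tilde p_i|\le L$. If $g=0$, then $E_p$ and $E_{\tilde p}$ are independent. If $g\ge1$, then $E_{\tilde p}$ requires its other $3-g$ sites, which are uniform and independent of everything else involved, to repeat a given tag. Hence $\P(E_{\tilde p}\mid E_p)\le q^{-(3-g)\ell}$. For given $p$ and $g$ there are $O(L^gw^{3-g})$ choices of $\tilde p$, and $w\le q^\ell$. Therefore $\Var\,\Lambda=O(L^3)\,\E\Lambda=o((\E\Lambda)^2)$.
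\end{proof}

\subsection{A technology with no secrets}

A known technology cannot use secret strings. Instead it shows the two sides of a site two nearly independent descriptions of the body. The next lemma supplies them: it arranges a constant fraction of all strings in a grid, where strings in one row are close to a common string, and so are strings in one column.

\begin{lemma}\label{lem:grid}
Let $\eps'>s_q$, let $m$ be large, and put $D=\lfloor q^{m/2}/10\rfloor$. There are strings $y_i,y'_j\in\Sigma^m$ for $1\le i,j\le D$, a set $\mathcal G$ of at least $0.98D^2$ pairs $(i,j)$, and distinct strings $x_{ij}\in\Sigma^m$ for $(i,j)\in\mathcal G$, such that $x_{ij}$ is within Hamming distance $\eps'm$ of both $y_i$ and $y'_j$.
\end{lemma}

\begin{proof}
Let $Y,Y'$ and $U=\max(Y,Y')$ be as in the second part of Lemma~\ref{lem:letter}. By independence and the chain rule,
\[
\ln q=I(U;Y,Y')=2I(U;Y)+I(Y;Y'\mid U).
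\]
The last term is positive: given $U=1$, the pair $(Y,Y')$ can be $(0,1)$ or $(1,0)$ but not $(0,0)$. Hence $H(U\mid Y)>\frac12\ln q$.

Draw all letters of all $y_i,y'_j$ independently from the law of $Y$, and let $x_{ij}$ be the letterwise maximum of $y_i$ and $y'_j$. Fix $(i,j)$. The distance bounds hold with probability $1-o(1)$ as $m\to\infty$, by the law of large numbers. An entry in another row and another column is uniform and independent of $x_{ij}$, so some such entry equals $x_{ij}$ with probability at most $D^2q^{-m}\le0.01$.

Given $y_i$ and $y'_j$, another entry of row $i$ equals $x_{ij}$ with probability
\[
\prod_{t=1}^m\P\left(U=(x_{ij})_t\mid Y=(y_i)_t\right).
\]
With probability $1-o(1)$ this product is $e^{-m(H(U\mid Y)+o(1))}=o(1/D)$. So a repetition within the row has probability $o(1)$, and likewise within the column. Let $\mathcal G$ consist of the pairs whose entry satisfies the distance bounds and is not repeated. Its expected size is at least $(0.99-o(1))D^2$, so a suitable choice exists.
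\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tailored}(b)]
We use only substitutions, so the construction applies to both models. There is a single key. Fix $\eps'>s_q$ and an integer $\kappa$ with $\eps'+1/\kappa<\eps$. Divide the body of a site into $\kappa$ blocks of a common length $m$, followed by fewer than $\kappa$ leftover letters. With the notation of Lemma~\ref{lem:grid}, set $f(x_{ij})=y_i$ and $g(x_{ij})=y'_j$ for $(i,j)\in\mathcal G$, and let $f$ and $g$ fix all other strings in $\Sigma^m$.

The map $F_a$ applies $f$ to each block that is contained entirely in $v$, and overwrites every other letter of $v$ with $0$. The map $G_b$ does the same with $g$. At most $\eps'L+m+\kappa+k+5\le\eps L$ letters of any window change, so $\phi$ is an $\eps$-technology.

Let $\mathcal T$ be the set of triples $(x_{i_1j_1},x_{i_2j_2},x_{i_3j_3})$ for which all nine pairs $(i_a,j_b)$ lie in $\mathcal G$. A union bound gives $|\mathcal T|\ge(1-9\cdot0.02)D^6$, so $\mathcal T$ has density bounded below in $(\Sigma^m)^3$. The map
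\[
(x_{i_1j_1},x_{i_2j_2},x_{i_3j_3})\mapsto(x_{i_1j_2},x_{i_3j_1},x_{i_2j_3})
\]
is an involution of $\mathcal T$. It exchanges the second and third values of $f$, and the first and second values of $g$.

Let $\mathcal S$ consist of the triples of sites with markers $A_0,B_0$ and leftover letters $0$ such that, at each of the $\kappa$ block positions, the three blocks form a triple in $\mathcal T$. Apply the involution at every block position. This gives condition (i) of Lemma~\ref{lem:faces}. Since $\kappa$ is fixed, the admissible triples of bodies have density bounded below, which gives (ii). Condition (iii) is trivial. Hence (S2) holds.

Finally, $\P(E_p)$ is at least a constant times $q^{-6(k+5)}$, so $\E\Lambda\ge w^3n^{-o(1)}$. Each $E_p$ is independent of all but $O(Lw^2)$ of the events $E_{\tilde p}$. Thus $\Var\,\Lambda=O(Lw^2)\,\E\Lambda=o((\E\Lambda)^2)$, and Lemma~\ref{lem:switch} applies.
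\end{proof}

\section{Discussion and future work}

For substitution errors we have located the error rates at which robust and tailored layout break down. In the edit model, gaps remain for each fixed alphabet. Where does $\eps_\rob$ lie between $r_\ed/3$ and $c_\ed/3$? Is it strictly less than $\eps_\tail$ for DNA?

Our algorithms order the reads only up to reversal and up to $O(L)$ positions. We do not know the best edit distance to which $X$ itself can be recovered at error rates close to the thresholds. We have also not optimized the read length, and it would be interesting to know whether robustness costs read length at small error rates.

Finally, the technology that defeats all robust algorithms reacts to tags that are too long for its behavior to be learned from one sequence. Real error profiles are presumably far simpler. How does the robust threshold change when the errors may depend only on shorter contexts?

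\appendix

\section{Proofs of the results on random strings}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Fix $y$, and consider an optimal left-to-right edit script that turns $y$ into a string $u\in\Sigma^m$. No deletion is directly followed by an insertion, since that would not be optimal. A deletion directly followed by a substitution can be moved after it. We may thus assume that the script consists of $m$ steps followed by a run of deletions, where each step is a substitution ($q-1$ choices), an insertion ($q$ choices), or a possibly empty run of deletions followed by a match. The script and $y$ determine $u$. So for $0<t<1$,
\[
\E\,t^{\ed(U_m,y)}\le\frac{(F(t)/q)^m}{1-t},\qquad F(t)=\frac1{1-t}+(2q-1)t .
\]
Jensen's inequality gives $r_\ed\ge\ln(q/F(t))/\ln(1/t)$. Take $t=1/q$, for which $F(t)\le4$, to get the first claim. Take $q=4$ and $t=1/10$ to get the second.
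\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:letter}]
Let $\beta=\P(U\notin\{Y,Y'\})$, and let $t_1\ge\dots\ge t_q$ be the numbers $\sqrt{\P(Y=x)\P(Y'=x)}$, $x\in\Sigma$, in decreasing order. Then
\begin{equation}\label{eq:agree}
\P(U=Y)+\P(U=Y')=1-\beta+\P(U=Y=Y')\le1-\beta+\sum_at_a^2 .
\end{equation}
Let $S$ be the set of letters corresponding to $t_1,\dots,t_j$. By Cauchy--Schwarz and independence,
\[
(t_1+\dots+t_j)^2\le\P(Y\in S,\ Y'\in S)\le\P(U\in S)+\beta=j/q+\beta .
\]
Define $u_1,\dots,u_q$ by $u_1+\dots+u_j=\sqrt{j/q+\beta}$ for $1\le j\le q$. Since the $t_a$ are nonnegative and nonincreasing, summation by parts gives $\sum t_a^2\le\sum t_au_a$. By Cauchy--Schwarz, $\sum t_a^2\le\sum u_a^2$. Now $u_1^2=1/q+\beta$, and concavity gives $u_a\le(\sqrt a-\sqrt{a-1})/\sqrt q$ for $a\ge2$. Hence $\sum t_a^2\le\beta+1-2s_q$, and~\eqref{eq:agree} is at most $2-2s_q$, as required.

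In the stated example, $\P(U<a)=a/q$ and $\P(Y=Y')=1-2s_q$, so $\P(U\ne Y)=\P(Y'>Y)=s_q$, and likewise for $Y'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Suppose that $I(Y;Y')\le2\gamma L$. The hypothesis on $U$ implies that any $m$ fixed coordinates of $U$ have entropy at least $m\ln q-\gamma L$.

\emph{Substitution model.} Choose $\delta<1/2$ with $(1-\delta)s_q>\eps$. Restrict $U,Y,Y'$ to the $m=L-h$ positions common to both windows, and renumber these as $1,\dots,m$. This increases neither the distances nor the mutual information.

We now apply the wringing argument. For a set $J$ of positions write $V=(Y_i,Y'_i)_{i\in J}$. Start with $J=\emptyset$, and add a position $i$ to $J$ as long as there is one with $I(Y_i;Y'_i\mid V)>\sqrt\gamma$. By the chain rule,
\[
I(Y;Y'\mid V)\ge I(Y_i;Y'_i\mid V)+I(Y;Y'\mid V,Y_i,Y'_i),
\]
so the process stops with $|J|\le2\sqrt\gamma L$. At that point $I(Y_i;Y'_i\mid V)\le\sqrt\gamma$ for every $i$, and
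\[
\sum_{i=1}^m\left(\ln q-H(U_i\mid V)\right)\le m\ln q-H(U)+H(V)\le\gamma L+4\sqrt\gamma L\ln q .
\]

Given $V=v$, let $\alpha_{i,v}$ be the total variation distance from the law of $U_i$ to the uniform law, and let $\beta_{i,v}$ be that from the law of $(Y_i,Y'_i)$ to the product of its marginals. By Pinsker's and Jensen's inequalities, both are $O(\gamma^{1/4})$ on average over $i$ and $V$, with a constant depending only on $q$. Changing $U_i$ on an event of conditional probability $\alpha_{i,v}$, and $(Y_i,Y'_i)$ on one of conditional probability $\beta_{i,v}$, we obtain a triple to which Lemma~\ref{lem:letter} applies. Hence
\[
\P(U_i\ne Y_i\mid V=v)+\P(U_i\ne Y'_i\mid V=v)\ge2s_q-2\alpha_{i,v}-2\beta_{i,v}.
\]
Averaging over $V$ and summing over $i$ gives $2\eps L\ge(1-\delta)L\,(2s_q-O(\gamma^{1/4}))$. This is false for small $\gamma$.

\emph{Edit model.} Choose $\delta<1/2$ with $(1-2\eps-\delta)\log_2q>4$, and let $\kappa=\lfloor(1-2\eps-\delta)L\rfloor$. Fix optimal alignments of the two windows with $Y$ and $Y'$. Each deletes or substitutes at most $\eps L$ letters of its window, so at least $\kappa$ letters of the overlap are matched in both. Let $Z$ be the string spelled by the first $\kappa$ of them, and let $J_0,J_1,J_2$ be their sets of positions in $U[1,L]$, $Y$, and $Y'$. Since $Y$ and $Y'$ have length at most $3L/2$,
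\[
H(J_0)+H(J_1)+H(J_2)\le4L\ln2 .
\]
The window $U[1,L]$ is determined by $Z$, $J_0$, and $L-\kappa$ further letters, so $H(Z)\ge\kappa\ln q-\gamma L-H(J_0)$. On the other hand, $Z$ is a function of $(Y,J_1)$ and also of $(Y',J_2)$, so
\[
H(Z)\le I(Y,J_1;Y',J_2)\le2\gamma L+H(J_1)+H(J_2).
\]
Together these give $\kappa\ln q\le4L\ln2+3\gamma L$, which is false for small $\gamma$ and large $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Write $r=r_\ed$ and $m=n/K$; we may assume that $2\gamma\le r$. Say that a string $u$ of length at most $3m$ \emph{resembles} a segment if some substring of $u$ is within edit distance $(r-\gamma)m$ of it. For fixed $u$ these events are independent over the segments, and by~\eqref{eq:conc} each has probability at most $(3m+1)^2e^{-2\gamma^2m}$. There are at most $2q^{3m}$ strings $u$. Fix an integer $B$ with $2\gamma^2B>3\ln q$. By a union bound, whp no $u$ resembles $B$ segments. Assume that this is so.

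Let $y$ be any string. We may assume that it has length at most $2n$, since otherwise $\ed(y,\pi X)>n$. For $0\le c\le2K$ let $u_c=y[cm+1,cm+3m]$, truncated at the end of $y$. Let $\mathcal R$ be the set of pairs $(c,i)$ such that $u_c$ resembles segment $i$. Then $|\mathcal R|\le3KB$.

Suppose that $\ed(y,\pi X)\le(r-2\gamma)n$. An optimal alignment cuts $y$ into $K$ consecutive pieces, one for each segment. Since $(1-\gamma)(r-\gamma)\ge r-2\gamma$, at least $j=\lceil\gamma K\rceil$ pieces are within distance $(r-\gamma)m$ of their segments. Such a piece has length at most $2m$. If the number of letters of $y$ before it lies in $[cm,(c+1)m)$, then it is a substring of $u_c$. We thus obtain $j$ pairs in $\mathcal R$, with distinct segments, along which $c$ is nondecreasing when the segments are listed in the order given by $\pi$.

For a given set of $j$ pairs, fewer than $B$ share any value of $c$, so at most $B^j$ of the $j!$ orders of their segments have this property. The fraction of permutations in question is therefore at most
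\[
\zeta_K=\frac{2^{3KB}B^j}{j!},
\]
which tends to $0$ as $K\to\infty$.
\end{proof}

\end{document}
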